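\documentclass[11pt]{article}
\usepackage[top=0.80in,bottom=0.80in,left=0.95in,right=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}
\newcommand{\Fb}{\overline F}
\newcommand{\cK}{\mathcal K}
\title{When the costlier capacity loss requires less inventory:\\a failure-rate classification of temporal reversals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
Wang and Dong showed, for two-point demand, that an early capacity loss can be more expensive than an equal later loss and yet call for less initial stock. We ask which demand laws permit this separation of costs from targets. In a finite-horizon backlogged model with independent demands and known capacities, it is impossible if the demands preceding the early loss have increasing failure rate (IFR). Conversely, every non-IFR law, used as first-period demand, produces it in a three-period instance with period-dependent cost rates. Both facts follow from a sharp bound: when the early loss is one period ahead and the later loss has the higher target, the ratio of their cost increases is at most the largest factor by which the first-period failure rate ever falls. With identically distributed demands and constant cost rates, separation occurs in three periods at high backlog cost for every lognormal law, and it is possible for a Weibull law exactly when the shape is below one. Under IFR demand, forcing targets to be nonincreasing in the loss date does not raise the worst-case cost over loss dates.
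\end{abstract}

\section{Introduction}
A manufacturer who learns of a future capacity loss can rank its possible dates in two ways: by how much the loss will cost, and by how much stock it justifies today. It is no surprise that a distant loss can be expensive and still justify little stock today, since there will be further occasions to prepare for it. The opposite disagreement is more troubling. If the nearer loss is also the more expensive one, then urgency and severity point in the same direction, and a planner would hardly think of holding less stock against it.

Jak\v{s}i\v{c} et al.\ \cite[Conjecture 1]{Journal} conjectured that the earlier of two equal losses always has the weakly higher base-stock target. Wang and Dong \cite{WD} disproved this and classified the reversals in a three-period family with two-point demand. They also found that the earlier loss is strictly more expensive throughout both of their reversal regions \cite[Proposition 3.3]{WD}, a phenomenon they call \emph{cost--target separation}. In their family, then, reversal and separation come together. We ask whether this is a general feature of reversals, and if not, which property of demand is responsible for it.

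A small example shows that the two can come apart. Let first-period demand be exponential with mean 1, let the next two demands be 0 and $1/3$, and let all holding and backlog rates be 1. Take baseline future capacities $(a,1/3)$ with $a\ge1/3$, and remove $1/3$ from one of them. The later loss has the higher target exactly when $a>\log2$. It also has the higher cost exactly when $a>\log 2$. The conjectured order fails, but never when the earlier loss is the more expensive one.

Our answer has four parts. First, separation is impossible when the demands preceding the early loss have increasing failure rate (IFR). This holds for independent demands and for every horizon, known capacity vector, pair of loss dates and loss size. An integer version shows that the separation in \cite{WD} depends on capacities that are not multiples of the demand size. Second, we measure the departure of a law from IFR by an index $\rho\in[1,\infty]$. When the early loss is one period ahead, the index of first-period demand bounds the ratio of the two cost increases in any reversal. If cost rates and demand laws may vary by period, this bound is best possible for each individual non-IFR law, so the absence of separation characterizes IFR. Third, with identically distributed demands and constant rates, we construct separation in three periods for a class of heavy-tailed laws at high backlog cost. Within the Weibull family this places the boundary exactly at the exponential law. Finally, we show that under IFR demand the conjectured order, even when false, can be enforced without raising the worst-case cost over loss dates.

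Base-stock policies under capacity limits go back to Federgruen and Zipkin \cite{FZ} and Kapu\'sci\'nski and Tayur \cite{KT}, and advance supply information is studied in \cite{Journal,Altug,Atasoy}. The closest work is \cite{WD}, from which we take the derivative operator and the one-coordinate comparison in Lemma~\ref{lem:clip}. That comparison limits the size of a target response but does not relate it to cost. Our methods belong to the theory of monotone failure rates \cite{BMP} and monotone comparative statics \cite{MS,Athey,QS}. In particular, the case $\rho=1$ of Lemma~\ref{lem:average} is a variant of classical preservation results for the hazard-rate order \cite{Caperaa,JKP,Athey}, and Lemma~\ref{lem:min} uses a standard exchange argument. What we add is a property of the early-minus-late cost difference that survives the Bellman recursion, its sharp extension beyond IFR, and the converse constructions. The heavy-tail analysis rests on the single-big-jump principle \cite{FKZ}; we prove the quantitative form that we need.

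Section~\ref{sec:model} sets out the model and a solvable family. Section~\ref{sec:main} proves the classification, and Section~\ref{sec:iid} treats identically distributed demand. Section~\ref{sec:decision} studies the cost of enforcing the temporal order, and Section~\ref{sec:conclusion} concludes. The tail calculations are in Appendix~\ref{app:tail}.

\section{Model and motivating examples}\label{sec:model}
\subsection{Model formulation}
We use the model of \cite{WD} with an arbitrary horizon $T\ge3$. Orders arrive immediately and carry no cost, and unmet demand is backlogged. The demands $D_1,\dots,D_T$ are independent and nonnegative, with finite means and distribution functions $F_t$. For any distribution function write $\Fb=1-F$. The period-$t$ loss is $\ell_t(x)=h_tx_++b_t(-x)_+$ with $h_t,b_t>0$; period-dependent rates include discounting as a special case. The future capacities $q=(q_2,\dots,q_T)$ are known. With $V_{T+1}=0$, put
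\begin{equation}\label{eq:bellman}
J_t(y)=\EE[\ell_t(y-D_t)+V_{t+1}(y-D_t)],\qquad
V_t(x)=M_{q_t}J_t(x):=\min_{0\le z\le q_t}J_t(x+z).
\end{equation}
These functions are convex and Lipschitz, and each $J_t$ is coercive. The target in period $t$ is the smallest minimizer of $J_t$. As in \cite{WD}, first-period targets are assumed attainable. A prime on a convex function denotes its right derivative.

Fix dates $2\le i<j\le T$ and a loss $0<\eta\le\min(q_i,q_j)$. We compare the capacity vectors
\[
q^0=q,\qquad q^\early=q-\eta e_i,\qquad q^\late=q-\eta e_j,
\]
where $e_k$ is the unit vector of period $k$. Superscripts identify the scenario. In each one, $s$ denotes the first-period target and $C=\min_yJ_1(y)$ the optimized cost. A \emph{reversal} is the inequality $s^\early<s^\late$. A \emph{separation} is a reversal with $C^\early>C^\late$.

\begin{lemma}[{\cite[Lemma 3.1 and proof of Proposition 4.1]{WD}}]\label{lem:clip}
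For finite coercive convex $J$,
\begin{equation}\label{eq:clip}
(M_qJ)'(x)=\Phi_qJ'(x):=\max\{J'(x),0\}+\min\{J'(x+q),0\}.
\end{equation}
If $q_k$ is reduced by $\eta$, the resulting objectives $\widetilde J_t$, $t<k$, satisfy
\begin{equation}\label{eq:sandwich}
(J_t^0)'(y-\eta)\le\widetilde J_t'(y)\le(J_t^0)'(y).
\end{equation}
The value functions $\widetilde V_t$, $2\le t\le k$, satisfy the same inequalities.
\end{lemma}
\begin{proof}
We recall the argument, which is unaffected by period-dependent rates. Formula \eqref{eq:clip} follows by projecting a minimizer of $J$ onto $[x,x+q]$. For nondecreasing $g$ it gives $\Phi_qg(x-\eta)\le\Phi_{q-\eta}g(x)\le\Phi_qg(x)$. These two inequalities survive expectation, addition of a common nondecreasing function, and application of a common operator $\Phi_{q_t}$.
\end{proof}
Removing capacity cannot lower cost. Together with the lemma, this shows that $V_t^\early-V_t^0$ and $V_t^\late-V_t^0$ are nonnegative, nonincreasing and Lipschitz.

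\subsection{An exactly solvable family}\label{sec:test}
The \emph{test family} for a law $F$ has $T=3$, demands $D_1\sim F$, $D_2=0$, $D_3=\eta$, and baseline capacities $(a,\eta)$ with $a\ge\eta$. Its rates are $h_2=h_3=b_3=1$ and $b_2=\beta-1$, where $\beta>1$ and $h_1,b_1>0$ are free. Zero minimizes $J_2$ in all three scenarios. With $W(x)=\min\{\eta,(\eta-x)_+\}$, recursion \eqref{eq:bellman} gives
\[
V_2^0(x)=\beta(-x-a)_++x_++(x-\eta)_+,\qquad
V_2^\early(x)=V_2^0(x)+\beta W(x+a),\qquad V_2^\late=V_2^0+W.
\]
Taking expectations,
\begin{equation}\label{eq:test}
J_1^\early(y)=J_1^0(y)+\beta w(y+a),\qquad J_1^\late(y)=J_1^0(y)+w(y),\qquad
w(y)=\int_{y-\eta}^y\Fb(z)\,dz.
\end{equation}
The first-period rates enter all three slopes at $y$ only through the common term $h_1F(y)-b_1\Fb(y)$. If $0<F(y)<1$, this term can be given any prescribed value with $h_1+b_1$ as large as desired.

For example, let $\Fb(z)=e^{-z}$ for $z\ge0$, set all rates to 1, and take $e^\eta\le3/2$. For $y\ge\eta$, each objective equals $3y-3-\eta+Ae^{-y}$, where
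\[
A^0=3+2e^{-a}+e^\eta,\qquad A^\early=A^0+2e^{-a}(e^\eta-1),\qquad A^\late=A^0+e^\eta-1.
\]
Thus $s=\log(A/3)>\eta$ and $C=3s-\eta$ in each scenario, and
\begin{equation}\label{eq:exp}
C^\early-C^\late=3(s^\early-s^\late).
\end{equation}
Both sides have the sign of $\log2-a$. This proves the claims about the example in the introduction.

\section{Classification of cost--target separation}\label{sec:main}
\subsection{Failure-rate classification}
For a demand law $F$, let $\omega=\sup\{z:\Fb(z)>0\}$ and let $R=-\log\Fb$ on $(-\infty,\omega)$. Define $\rho(F)$ to be the smallest $\rho\ge1$ such that
\begin{equation}\label{eq:rho}
R(x+t)-R(x)\le\rho\,[R(x'+t)-R(x')]\qquad\text{whenever }x<x'<x'+t<\omega,
\end{equation}
and put $\rho(F)=\infty$ if there is none. Thus $\rho(F)=1$ exactly when $\Fb$ is log-concave on $\mathbb R$, which is what we mean by IFR.

Suppose $\rho=\rho(F)<\infty$. Averaging \eqref{eq:rho} over consecutive intervals of length $t$ inside a fixed interval further to the right shows that $R$ is locally Lipschitz on $(-\infty,\omega)$. Hence $F$ has density $r\Fb$ there, where $r=R'$ is the failure rate, and its only possible atom is at $\omega$. At points of differentiability $x<x'$ we have $r(x)\le\rho r(x')$, so $\rho$ is the supremum of the factors by which the failure rate falls. The function $r_*(x)=\inf_{x\le x'<\omega}r(x')$, with the infimum over points of differentiability, is finite and nondecreasing. It vanishes for $x<0$ and satisfies
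\begin{equation}\label{eq:envelope}
r_*\le r\le\rho r_*\quad\text{almost everywhere on }(-\infty,\omega).
\end{equation}

\begin{table}[H]
\centering
\caption{The index $\rho$ for some demand laws.}\label{tab:rho}
\begin{tabular}{lc}\toprule
Law&$\rho$\\\midrule
Uniform; truncated normal; gamma or Weibull with shape at least 1&$1$\\
Mixture of exponentials with rates $\lambda_1>\lambda_2$ and weights $p,1-p\in(0,1)$&$1-p+p\lambda_1/\lambda_2$\\
Lognormal; gamma or Weibull with shape below 1; two-point&$\infty$\\\bottomrule
\end{tabular}
\end{table}

Let $\cK$ be the class of continuous functions $\Delta$ whose positive part $\Delta_+$ is nonincreasing. No condition is imposed on the negative part. The next three lemmas show that the early-minus-late difference belongs to $\cK$ at date $i$ and follow it backward through the two operations in \eqref{eq:bellman}.

\begin{lemma}[The date of the early loss]\label{lem:start}
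For arbitrary demand laws, $V_i^\early-V_i^\late\in\cK$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the smallest minimizer of $J_i^0=J_i^\early$. For $x\ge\sigma$ we have $V_i^\early(x)=J_i^0(x)=V_i^0(x)\le V_i^\late(x)$. For $x<\sigma$, \eqref{eq:sandwich} gives $(J_i^\late)'(x)\le(J_i^0)'(x)<0$. Hence \eqref{eq:clip} and \eqref{eq:sandwich} yield
\[
(V_i^\early)'(x)=\min\{(J_i^0)'(x+q_i-\eta),0\}\le\min\{(J_i^\late)'(x+q_i),0\}=(V_i^\late)'(x).
\]
The difference is therefore nonincreasing up to $\sigma$ and nonpositive from $\sigma$ on.
\end{proof}

\begin{lemma}[A common capacity]\label{lem:min}
If $J,\widetilde J$ are continuous and $J-\widetilde J\in\cK$, then $M_qJ-M_q\widetilde J\in\cK$.
\end{lemma}
\begin{proof}
Fix $x<x'$ and put $c=(M_qJ(x)-M_q\widetilde J(x))_+$. Let $y$ minimize $J$ on $[x,x+q]$, and let $y'$ minimize $\widetilde J$ on $[x',x'+q]$. Then $J(y)\le\widetilde J(z)+c$ for all $z\in[x,x+q]$.

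If $y'\ge y$, take $z=y$ and use $J-\widetilde J\in\cK$ to obtain $J(y')\le\widetilde J(y')+c$. If $y'<y$, both points lie in both intervals, and $z=y'$ gives $J(y)\le\widetilde J(y')+c$. In either case $M_qJ(x')\le M_q\widetilde J(x')+c$.
\end{proof}

\begin{lemma}[Averaging over demand]\label{lem:average}
Let $U,W$ be nonnegative, nonincreasing and Lipschitz, with $U-W\in\cK$. Let $D\sim F$ with $\rho=\rho(F)<\infty$, and put $u(y)=\EE U(y-D)$ and $w(y)=\EE W(y-D)$. Then $u-w$ is nonincreasing on every interval on which $u>\rho w$. In particular, $u-w\in\cK$ if $F$ is IFR.
\end{lemma}
\begin{proof}
Put $P=(U-W)_+$ and $N=(W-U)_+$. If $P>0$ everywhere, then $u-w$ is nonincreasing; if $P\equiv0$, then $u\le w$. Otherwise there is a finite $x_0$ such that $P>0$ exactly on $(-\infty,x_0)$, and $N=0$ on $(-\infty,x_0]$. Write $p(y)=\EE P(y-D)$ and $n(y)=\EE N(y-D)$, so that $u-w=p-n$.

Choose versions of the almost-everywhere derivatives with $P'\le0$, $W'\le0$ and $N'\ge W'$ everywhere, with $P'=0$ on $[x_0,\infty)$, and with $N'=0$ on $(-\infty,x_0]$. The inequality $N'\ge W'$ is available because $U$ and $W$ are nonincreasing. By Fubini's theorem, $p'(y)=\EE P'(y-D)$ and $n'(y)=\EE N'(y-D)$ for almost every $y$. Fix such a $y$ with $u(y)>\rho w(y)$. Then $p(y)>0$, so $z_0=y-x_0<\omega$. Put $\lambda=r_*(z_0)$.

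Only demands above $z_0$ contribute to $p$, and $r\ge\lambda$ there. A possible atom at $\omega$ contributes a nonpositive term to $p'$. Hence
\begin{equation}\label{eq:p}
p'(y)\le\lambda\int_{z_0}^\omega P'(y-z)\Fb(z)\,dz=-\lambda p(y).
\end{equation}
Only demands below $z_0$ contribute to $n$, so $n'(y)=\int_{-\infty}^{z_0}N'(y-z)r(z)\Fb(z)\,dz$. We split $r=r_*+(r-r_*)$. For any $z_1\le z_0$, integration by parts and $N(x_0)=0$ give
\[
\int_{z_1}^{z_0}N'(y-z)\Fb(z)\,dz=N(y-z_1)\Fb(z_1)-\int_{z_1}^{z_0}N(y-z)\,dF(z)\ge-n(y).
\]
For $0<\tau<\lambda$, the set $\{z\le z_0:r_*(z)>\tau\}$ is a bounded interval with right endpoint $z_0$. Integrating the last inequality over $\tau$ shows that $r_*$ contributes at least $-\lambda n(y)$ to $n'(y)$. By \eqref{eq:envelope}, $0\le r-r_*\le(\rho-1)\lambda$ almost everywhere below $z_0$. Since $N'\ge W'$ and $W'\le0$, the remainder contributes at least
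\[
(\rho-1)\lambda\int_{\mathbb R}W'(y-z)\Fb(z)\,dz=-(\rho-1)\lambda\,[w(y)-W(+\infty)]\ge-(\rho-1)\lambda w(y).
\]
Combining these bounds with \eqref{eq:p} yields
\[
(u-w)'(y)\le-\lambda[p(y)-n(y)]+(\rho-1)\lambda w(y)=-\lambda[u(y)-\rho w(y)]\le0.
\]
As $u-w$ is Lipschitz, the first assertion follows. If $\rho=1$, the Lipschitz function $(u-w)_+$ has a nonpositive derivative almost everywhere, which proves the second.
\end{proof}

\begin{theorem}\label{thm:main}
\textup{(a)} Suppose that $D_2,\dots,D_{i-1}$ are IFR, which is no condition when $i=2$, and that $\rho(F_1)<\infty$. If $s^\early<s^\late$, then
\begin{equation}\label{eq:main}
C^\early-C^0\le J_1^\early(s^\late)-C^0\le\rho(F_1)\,(C^\late-C^0).
\end{equation}
\textup{(b)} Let $F$ be any law on $[0,\infty)$ with finite mean, and let $1<\gamma<\rho(F)\le\infty$. Some member of the test family for $F$ satisfies
\[
s^\early<s^\late\qquad\text{and}\qquad C^\early-C^0>\gamma\,(C^\late-C^0).
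\]
\end{theorem}
\begin{proof}
(a) Start from Lemma~\ref{lem:start}. For $t=i-1,\dots,2$, apply Lemma~\ref{lem:average} to $U=V_{t+1}^\early-V_{t+1}^0$ and $W=V_{t+1}^\late-V_{t+1}^0$. This gives $J_t^\early-J_t^\late\in\cK$. The scenarios share the capacity $q_t$, so Lemma~\ref{lem:min} gives $V_t^\early-V_t^\late\in\cK$.

We can therefore apply Lemma~\ref{lem:average} in period 1, with $u=J_1^\early-J_1^0$, $w=J_1^\late-J_1^0$ and $\rho=\rho(F_1)$. On $[s^\early,s^\late]$ the function $J_1^\early$ is nondecreasing and $J_1^\late$ is strictly decreasing. Thus $u-w$ is strictly increasing there. By the lemma and continuity, $u\le\rho w$ on the whole interval. Since $J_1^0\ge C^0$ and $\rho\ge1$,
\[
J_1^\early(s^\late)-C^0=J_1^0(s^\late)-C^0+u(s^\late)\le\rho\,[J_1^0(s^\late)-C^0+w(s^\late)]=\rho\,(C^\late-C^0).
\]

(b) We first find $\gamma'>1$, $0<\eta\le a$ and $y_0$ with $y_0+a<\omega$ such that
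\begin{equation}\label{eq:choice}
I>\gamma'I'\qquad\text{and}\qquad\gamma'\Fb(y_0)>\gamma\Fb(y_0-2\eta),
\end{equation}
where $I=R(y_0)-R(y_0-\eta)$ and $I'=R(y_0+a)-R(y_0+a-\eta)$.

If $F$ has an atom $y_0<\omega$, let $y_0+a\in(y_0,\omega)$ be a continuity point, take $\gamma'=2\gamma/\Fb(y_0)$, and let $\eta$ be small. Otherwise $R$ is continuous. Take $\gamma'\in(\gamma,\rho(F))$ and $x,x',t$ that violate \eqref{eq:rho} with constant $\gamma'$. Put $a=x'-x$ and divide both intervals into equal pieces of length $\eta$. At least one pair of corresponding pieces satisfies $I>\gamma'I'$. For a fine enough division we have $\eta\le a$, and the second inequality in \eqref{eq:choice} follows from uniform continuity.

Now set $\beta=\gamma'\Fb(y_0)/\Fb(y_0+a)>1$, and write
\[
\pi_1=\Pr(y_0-\eta<D_1\le y_0),\qquad\pi_2=\Pr(y_0+a-\eta<D_1\le y_0+a).
\]
Convexity of the exponential gives
\[
\beta\pi_2=\gamma'\Fb(y_0)(e^{I'}-1)\le\Fb(y_0)(e^{\gamma'I'}-1)<\Fb(y_0)(e^I-1)=\pi_1.
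\]
In particular $0<F(y_0)<1$. Choose $h_1,b_1$ with $h_1+b_1\ge1$ and $(J_1^\early)'(y_0)=0$. By \eqref{eq:test},
\[
(J_1^0)'(y_0)=\beta\pi_2,\qquad(J_1^\late)'(y_0)=\beta\pi_2-\pi_1<0,\qquad
(J_1^0)'(y_0-\eta)\le\beta\pi_2-(h_1+b_1)\pi_1<0.
\]
Hence $s^\early\le y_0<s^\late$ and $s^0>y_0-\eta$. The function $w$ in \eqref{eq:test} is nonincreasing, so
\begin{align*}
C^\early-C^0&\ge\beta w(s^\early+a)\ge\beta\eta\Fb(y_0+a)=\gamma'\eta\Fb(y_0),\\
C^\late-C^0&\le w(s^0)\le\eta\Fb(y_0-2\eta).
\end{align*}
The second inequality in \eqref{eq:choice} completes the proof.
\end{proof}

\begin{corollary}[IFR characterization]\label{cor:ifr}
If $D_1,\dots,D_{i-1}$ are IFR, then
\[
C^\early>C^\late\quad\Longrightarrow\quad s^\early\ge s^\late.
\]
Conversely, if a law $F$ with finite mean is not IFR, some member of its test family exhibits separation.
\end{corollary}
\begin{proof}
Use part (a) with $\rho(F_1)=1$, and part (b) with any $\gamma\in(1,\rho(F))$.
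\end{proof}
Thus, for IFR demand and known capacities, the order conjectured in \cite{Journal} is correct whenever the earlier loss is the more expensive one. No shape condition is needed on $D_i,\dots,D_T$.

\subsection{Integer demand}
An integer-valued demand is \emph{discrete IFR} if $r(z)=\Pr(D=z)/\Pr(D\ge z)$ is nondecreasing over the integers $z\le\omega$. Poisson, binomial and geometric laws are examples.

\begin{proposition}\label{prop:lattice}
Suppose that all demands, all capacities and $\eta$ are integers, and that $D_1,\dots,D_{i-1}$ are discrete IFR. If $s^\early<s^\late$, then $C^\early\le J_1^\early(s^\late)\le C^\late$.
\end{proposition}
\begin{proof}
All functions in \eqref{eq:bellman} are affine between consecutive integers, and all targets are integers. We may therefore work on $\mathbb Z$, where Lemmas~\ref{lem:start} and~\ref{lem:min} remain valid. It remains to show that $\delta(y)=\EE\Delta(y-D)$ has nonincreasing positive part when $\Delta$ does and $D$ is discrete IFR.

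Put $P=\Delta_+$ and $N=(-\Delta)_+$. As before, we may assume that there is a first integer $x_0$ at which $P$ vanishes. Let $z_0=y-x_0$. If $z_0\ge\omega$, then $\delta(y+1)\le0$. Otherwise, for $k=0,1$,
\[
\delta(y+k)=\sum_{z>z_0}[P(y-z)-P(y-z+1)]\Pr(D\ge z+k)-\sum_{z\le z_0}N(y-z)\Pr(D=z+k).
\]
Put $\lambda=r(z_0)$. Monotonicity of $r$ gives $\Pr(D\ge z+1)\le(1-\lambda)\Pr(D\ge z)$ for $z>z_0$. For $z\le z_0$ it gives
\[
\Pr(D=z+1)=r(z+1)(1-r(z))\Pr(D\ge z)\ge(1-\lambda)\Pr(D=z).
\]
Hence $\delta(y+1)\le(1-\lambda)\delta(y)$, as required.

By backward induction, $\delta=J_1^\early-J_1^\late$ has nonincreasing positive part on $\mathbb Z$. In a reversal $\delta(s^\early)<\delta(s^\late)$, which forces $\delta(s^\late)\le0$.
\end{proof}
Measured in units of its positive value, the two-point demand of \cite{WD} is Bernoulli and hence discrete IFR. It therefore admits no separation, at any horizon, when the capacities and the loss are multiples of the demand size. The loss considered in \cite{WD} is half that size.

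\subsection{Economic mechanism}
Formula \eqref{eq:test} shows why the failure rate appears. Starting from stock $y$, the early loss does harm only when first-period demand is large enough to exhaust period-2 capacity, roughly when $D_1>y+a$. The late loss does harm as soon as no stock is left for period 3, roughly when $D_1>y$. For a small loss and a continuous density $f$, the two cost increases are about
\[
\beta\eta\Fb(y+a)\qquad\text{and}\qquad\eta\Fb(y).
\]
An extra unit of initial stock reduces them by about $\beta\eta f(y+a)$ and $\eta f(y)$. Per unit of cost, the incentive to stock is therefore $r(y+a)$ for the early loss and $r(y)$ for the late loss. The early loss is triggered further out in the demand distribution, so under IFR it creates at least as much incentive per unit of cost. If the failure rate falls between the two trigger points, the early loss can be expensive while responding only weakly to stock. A constant failure rate makes the two rankings coincide, as in \eqref{eq:exp}.

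\section{Separation under identically distributed demand}\label{sec:iid}
The test family varies both demand laws and cost rates over time. We now keep them constant, as in the examples of \cite{WD}. Consider a continuous distribution function $F$ on $[0,\infty)$ that has a positive, twice continuously differentiable density $f$ on some half-line. Assume that, for some $\nu>0$,
\begin{equation}\label{eq:tail}
(\log f)''(z)\ge z^{-\nu}\ \text{ for large }z,\qquad
\lim_{z\to\infty}zr(z)=\infty,\qquad
\limsup_{z\to\infty}\frac{R(2z)}{R(z)}<2.
\end{equation}
The first condition is strict log-convexity of the tail. The second makes all moments finite, and the third ensures that a large total demand comes from a single period.

\begin{theorem}\label{thm:iid}
Let $T=3$, let the demands be identically distributed with such a law and mean $\mu$, and let $h_t=h$ and $b_t=b$. Fix $\eta>0$. For every sufficiently large $b/h$ there is a $c>0$ such that the baseline $(\eta,\eta+c)$, with
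\[
q^\early=(0,\eta+c),\qquad q^\late=(\eta,c),
\]
satisfies $s^\early<s^\late$ and $C^\early>C^\late$. One can choose $c\to\mu$ as $b/h\to\infty$.
\end{theorem}
The proof, given in Appendix~\ref{app:tail}, has three steps. We first show that histories with two large demands are negligible. On the remaining histories we identify the optimal orders, which gives an explicit approximation to each objective. We then choose $c$ so that the early loss is only slightly more expensive. Strict log-convexity of $f$ forces the late target to be higher, by a margin that exceeds the approximation error.

\begin{corollary}\label{cor:weibull}
Consider identically distributed demands and constant cost rates. Every lognormal law admits separation in three periods. A Weibull law with shape $k$ admits separation for some horizon, capacities and rates if and only if $k<1$, and then three periods suffice.
\end{corollary}
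\begin{proof}
For $k\ge1$ the Weibull law is IFR, and Corollary~\ref{cor:ifr} applies. For $k<1$ and unit scale, $R(z)=z^k$ and $(\log f)''(z)=(1-k)(1+kz^k)/z^2$. If $\log D$ is normal with mean $\mu_0$ and variance $\sigma^2$, then
\[
(\log f)''(z)=\frac{\sigma^2+\log z-\mu_0-1}{\sigma^2z^2},\qquad
zr(z)\sim\frac{\log z}{\sigma^2},\qquad R(z)\sim\frac{(\log z)^2}{2\sigma^2}.
\]
In both cases \eqref{eq:tail} holds with $\nu=3$.
\end{proof}
The continuous examples in \cite[Section 4.2]{WD} are bimodal perturbations of two-point demand. The lognormal case shows that the full three-period phenomenon, including the cost comparison, also occurs with a smooth unimodal density.

\section{Worst-case decision costs of the temporal ordering}\label{sec:decision}
Return to the general model. Suppose that one loss of size $\eta$ will occur at a date in a set $\mathcal T\subseteq\{2,\dots,T\}$, with $\eta\le q_k$ for $k\in\mathcal T$. The date is announced before the first order. Write $J_1^k,s^k,C^k$ for the objective, target and cost when the date is $k$. Following \cite[Section 5]{WD}, consider a planner whose table of first-period stock levels $(y^k)$ must be nonincreasing in $k$, and who orders optimally afterwards. That paper evaluates the restriction under a prior on the date. Its worst-case cost is
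\[
K_{\max}=\inf_{(y^k)\text{ nonincreasing}}\ \max_{k\in\mathcal T}J_1^k(y^k)\;-\;\max_{k\in\mathcal T}C^k\ \ge0.
\]

\begin{proposition}[Worst-case cost of enforcing temporal order]\label{prop:minimax}
If $D_1,\dots,D_{T-2}$ are IFR, then $K_{\max}=0$, and the table $y^k=\max\{s^l:l\in\mathcal T,\ l\ge k\}$ attains the infimum. Conversely, if a law $F$ with finite mean is not IFR, some member of its test family has $K_{\max}>0$ for $\mathcal T=\{2,3\}$.
\end{proposition}
\begin{proof}
The stated table is nonincreasing. For each $k$, either $y^k=s^k$, or $y^k=s^l>s^k$ for some $l>k$. In the second case Theorem~\ref{thm:main}(a) gives $J_1^k(y^k)\le C^l$. This proves the first assertion.

If $F$ is not IFR, take $x,x',t$ that violate \eqref{eq:rho} with constant 1, and put $a=x'-x$. Then $\Fb(y+a)/\Fb(y)$ is larger at $y=x+t$ than at $y=x$. For $w$ as in \eqref{eq:test}, right continuity gives $w(y+\eta)/\eta\to\Fb(y)$ as $\eta\downarrow0$. So for small $\eta\le a$, the ratio $w(y+a)/w(y)$ is larger at $x+t+\eta$ than at $x+\eta$. Between these points it is positive and Lipschitz, and it therefore has a positive derivative on a set of positive measure. Choose $y_0$ in this set such that $F$ has no atom at $y_0$, $y_0-\eta$, $y_0+a$ or $y_0+a-\eta$.

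Put $\beta=w(y_0)/w(y_0+a)$. Then $w'(y_0)<\beta w'(y_0+a)\le0$, which implies $\beta>1$ and $F(y_0)>0$. Also $\Fb(y_0)>0$, because $w(y_0+a)>0$ and $a\ge\eta$. By \eqref{eq:test}, the early and late objectives are differentiable and equal at $y_0$, and the early slope is the larger. Choose $h_1,b_1$ so that
\[
(J_1^\early)'(y_0)>0>(J_1^\late)'(y_0).
\]
Their common value at $y_0$ then exceeds both optimized costs. Any pair $y^\early\ge y^\late$ has $y^\early\ge y_0$ or $y^\late\le y_0$. By convexity, its worst-case cost is at least that common value.
\end{proof}
Under the same IFR assumption, the restriction can also be bounded under a prior. With two dates, a reversal, and probability $\theta$ for the early date, using $s^\late$ in both scenarios loses at most $\theta(C^\late-C^\early)$ in expectation, by \eqref{eq:main}.

\section{Conclusion}\label{sec:conclusion}
A later capacity loss can call for more stock even under IFR demand, but it is then at least as costly as the earlier loss. For an early loss one period ahead, the largest relative fall in the first-period failure rate measures exactly how far this conclusion can fail. The separation found in \cite{WD} thus depends on a departure from IFR, and it extends to identically distributed lognormal and heavy-tailed Weibull demand.

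Three restrictions remain. The converse for an arbitrary non-IFR law uses period-dependent rates and demands; with both held constant we have determined the boundary within the Weibull family, but not among all laws. The bound with $\rho>1$ requires IFR demand in periods $2,\dots,i-1$. Finally, all capacities are known at the outset, so capacities revealed on a rolling basis are not covered.

\appendix
\section{Tail calculations}\label{app:tail}
We prove Theorem~\ref{thm:iid}. Normalize $h=1$, put $B=1+b$ and $H=B\Fb$, and define $L$ by $H(L)=1$. The expected one-period cost $G$ has derivative $1-H$, so $L$ is the period-3 target. All limits are taken as $b\to\infty$, equivalently $L\to\infty$, and inequalities are asserted for sufficiently large $L$. A quantity is \emph{negligible} if it is $O(L^{-n})$ for every $n$. The estimates are uniform over capacities $q_2,q_3\in[0,Q]$, where $Q=2\mu+\eta$. Write $S_t=D_1+\dots+D_t$.

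\subsection{Large demands}
On a half-line, $f$ is log-convex and integrable, so it decreases to zero. Mixtures of log-convex functions are log-convex. Hence $\Fb(z)=\int_0^\infty f(z+t)\,dt$ is log-convex there, and $R$ is concave. The second condition in \eqref{eq:tail} shows that $\Fb$ decays faster than every power, that $\Fb(2z)/\Fb(z)\to0$, and that for large $z$
\begin{equation}\label{eq:excess}
f(z)\ge\Fb(z)/z,\qquad\int_z^\infty\Fb(t)\,dt\le z\Fb(z).
\end{equation}
By the third condition, there are $\vartheta\in(0,1)$ and $z_1>0$ such that $R$ is concave on $[z_1,\infty)$ and $R(2z)\le(1+\vartheta)R(z)$ there. Thus $R(z)=O(z^\alpha)$ with $\alpha=\log_2(1+\vartheta)<1$. Convexity of $\log f$ and \eqref{eq:excess} now give
\begin{equation}\label{eq:score}
0\le-(\log f)'(z)\le\frac2z\log\frac{f(z/2)}{f(z)}\le\frac2z\,[R(z)+\log z]=O(z^{\alpha-1}).
\end{equation}
Put $m=L^{(1-\alpha)/2}$, and call a demand \emph{large} if it exceeds $m$. Every positive power of $\Fb(m)$ is negligible. By \eqref{eq:score} and integration,
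\begin{equation}\label{eq:flat}
\frac{f(z+t)}{f(z)}\to1,\qquad\frac{\Fb(z+t)}{\Fb(z)}\to1\qquad\text{uniformly for }z\ge L/2,\ |t|\le10m.
\end{equation}
In particular $r(z)=O(1/m)$ uniformly for $z\ge L/2$.

Let $\mathcal E$ be the event that at least two of the three demands are large. We claim that, uniformly for $z\ge L$,
\begin{equation}\label{eq:two}
\Pr(S_3>z,\ \mathcal E)=O\bigl(\Fb(m)^{1-\vartheta}\,\Fb(z)\bigr).
\end{equation}
For $z_1\le t\le x$, concavity gives $R(x+t)-R(x)\le R(2t)-R(t)\le\vartheta R(t)$. For $0\le t<z_1\le x$, the same increment is at most $R(2z_1)$. Suppose that $D_1\ge D_2\ge D_3$, $D_2>m$ and $S_3>z$. Applying these bounds twice gives
\[
R(D_1)\ge R(z)-\vartheta R(D_2)-\vartheta R(D_3)-2R(2z_1).
\]
Since $F$ is continuous, the variables $R(D_t)$ are independent standard exponentials. The probability of this case is therefore at most
\[
e^{2R(2z_1)}\Fb(z)\,\EE\bigl[e^{\vartheta R(D_2)};D_2>m\bigr]\,\EE e^{\vartheta R(D_3)}
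=\frac{e^{2R(2z_1)}}{(1-\vartheta)^2}\,\Fb(z)\Fb(m)^{1-\vartheta}.
\]
Summing over the six orderings proves \eqref{eq:two}.

\subsection{Approximation of the objectives}
Let $\mathcal I=\{y:2/5\le H(y)\le3/5\}$, and define $y_*$ by $H(y_*)=5/8$. By \eqref{eq:flat} and $H(2L)\to0$, we have $y_*>L$ and $\mathcal I\subset(y_*+2m,2L)$. Since $Bf=rH$,
\begin{equation}\label{eq:curv}
1/L\le Bf(z)\le1\qquad\text{for all $z$ within distance $3m$ of }\mathcal I.
\end{equation}

The period-2 target lies in $[L,y_*]$. Indeed, \eqref{eq:clip} gives $J_2'(y)\le G'(y)<0$ for $y<L$. At $y_*$, use $\Phi_{q_3}G'\ge G'$ together with \eqref{eq:flat} and \eqref{eq:two}:
\[
J_2'(y_*)\ge2-H(y_*)-B\Pr(S_2>y_*)\ge2-H(y_*)-2H(y_*-m)-o(1)=\tfrac18-o(1).
\]
Start from $y\in\mathcal I$ and follow the optimal base-stock policy. Until a large demand occurs, stock exceeds $y_*$ at each ordering date and nothing is ordered. If the first large demand exceeds $y-2m$, stock afterwards stays below $2m+2Q<L$, and all remaining capacity is used.

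Let $Z_t$ be the total ordered in periods $2,\dots,t$, with $Z_1=0$. As $\ell_t(x)=x+B(-x)_+$,
\[
J_1(y)=3y-6\mu+\EE(Z_2+Z_3)+B\sum_{t=1}^3\EE(S_t-Z_t-y)_+.
\]
The term $\EE(Z_2+Z_3)=O(\Fb(m))$ is negligible. We split the $t$th backlog term according to the number of large demands among $D_1,\dots,D_t$.
\begin{itemize}
\item If there is none, there is no backlog.
\item If there are at least two, the contribution is at most $B\int_y^\infty\Pr(S_3>z,\mathcal E)\,dz$. This is negligible by \eqref{eq:excess} and \eqref{eq:two}.
\item If $D_k$ is the only one, the backlog equals $(S_t-y-\sum_{k<l\le t}q_l)_+$. When $D_k>y-2m$, this follows from the description of the orders. Otherwise both expressions vanish.
\end{itemize}
Let $\widehat D$ have the law of $D\sim F$ conditioned on $D\le m$. For $n=0,1,2$, put
\[
\Lambda_n(z)=\EE(D+\widehat D_1+\dots+\widehat D_n-z)_+,
\]
with independent copies. The third case contributes exactly $BF(m)^{t-1}\Lambda_{t-1}(y+\sum_{k<l\le t}q_l)$, because the integrand is positive only when $D$ is large. By \eqref{eq:excess}, replacing $F(m)^{t-1}$ by 1 causes a negligible error. Hence $|J_1-\widehat J|\le\varepsilon$ on $\mathcal I$ for some negligible $\varepsilon>0$, where
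\begin{equation}\label{eq:approx}
\begin{split}
\widehat J(y)=3y-6\mu+B\bigl[&\Lambda_0(y)+\Lambda_1(y)+\Lambda_1(y+q_2)\\
&+\Lambda_2(y)+\Lambda_2(y+q_3)+\Lambda_2(y+q_2+q_3)\bigr].
\end{split}
\end{equation}

On $\mathcal I$, \eqref{eq:flat} and \eqref{eq:curv} give $\widehat J'=3-(6+o(1))H$ and $1/L\le\widehat J''\le6$. So $\widehat J$ has a unique minimizer $\widehat s$ in $\mathcal I$, and $H(\widehat s)\to1/2$. This minimizer is more than one unit from the endpoints and depends continuously on the capacities. At distance $3\sqrt{L\varepsilon}$ from $\widehat s$, the function $\widehat J$ exceeds its minimum $\widehat C$ by more than $2\varepsilon$. Convexity of $J_1$ therefore gives
\begin{equation}\label{eq:transfer}
|s-\widehat s|\le3\sqrt{L\varepsilon},\qquad|C-\widehat C|\le\varepsilon.
\end{equation}

\subsection{Choice of the baseline}
For $c\in[0,2\mu]$, substitute the capacities $(0,\eta+c)$ and $(\eta,c)$ into \eqref{eq:approx}. Put $\xi=c-\widehat D$ and
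\[
\varphi(y)=B[\Lambda_1(y)-\Lambda_1(y+\eta)],\qquad
\chi(y)=-\varphi'(y)=B\int_0^\eta\EE f(y+t-\widehat D)\,dt.
\]
Since $\Lambda_2(z)=\EE\Lambda_1(z-\widehat D)$,
\begin{equation}\label{eq:d}
d(y):=\widehat J^\early(y)-\widehat J^\late(y)=\varphi(y)-\EE\varphi(y+\xi)=\EE\int_0^\xi\chi(y+t)\,dt.
\end{equation}
Here $|\xi|\le m$ and $\EE|\xi|$ is bounded. Thus \eqref{eq:flat} gives $d(y)/\chi(y)=c-\mu+o(1)$, uniformly in $y\in\mathcal I$ and $c$. By the intermediate value theorem we can choose $c$ so that
\begin{equation}\label{eq:tune}
d(y)=\zeta\chi(y)\quad\text{at }y=\widehat s^{\,\early},\qquad\text{where }\zeta=L^{-\nu-1}.
\end{equation}
This choice satisfies $c\to\mu$. Fix this $c$ and this $y$.

Put $\kappa=(3L)^{-\nu}$. By the first condition in \eqref{eq:tail}, each translate of $f$ that enters $\chi$ remains log-convex on $[y-m,y+m]$ after multiplication by $e^{-\kappa z^2/2}$. The same is then true of their mixture, so $(\log\chi)''\ge\kappa$ on that interval. Let $\lambda=-\chi'(y)/\chi(y)$, which lies in $[0,1]$ by \eqref{eq:score}, and define
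\[
\psi(t)=\chi(y+t)-\chi(y)+\lambda\int_0^t\chi(y+v)\,dv.
\]
Then $\psi(0)=0$ and
\[
\psi'(t)=\chi(y+t)\bigl[(\log\chi)'(y+t)-(\log\chi)'(y)\bigr].
\]
For $|t|\le m$ we have $\chi(y+t)\ge\chi(y)/2$, and hence $\psi(t)\ge\kappa\chi(y)t^2/4$. By \eqref{eq:d}, $\EE\psi(\xi)=d'(y)+\lambda d(y)$. Since $\operatorname{Var}\widehat D\to\operatorname{Var}D>0$ and $\zeta=o(\kappa)$, equation \eqref{eq:tune} yields
\[
d'(y)\ge\chi(y)\bigl[\tfrac14\kappa\operatorname{Var}\widehat D-\zeta\bigr]\ge\zeta\chi(y).
\]
By \eqref{eq:curv}, $\chi(y)\ge\eta/L$, so both $d(y)$ and $d'(y)$ are at least $\eta L^{-\nu-2}$. Finally, $(\widehat J^\late)'(y)=-d'(y)$ and $(\widehat J^\late)''\le6$ on $\mathcal I$. It follows that
\[
\widehat s^{\,\late}-\widehat s^{\,\early}\ge\tfrac16\eta L^{-\nu-2},\qquad
\widehat C^\early-\widehat C^\late\ge d(y)\ge\eta L^{-\nu-2}.
\]
The errors in \eqref{eq:transfer} are negligible, so $s^\early<s^\late$ and $C^\early>C^\late$ for all sufficiently large $b$. \qed

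\end{document}
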